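# Testing Differential Networks between Dense Ising Graphical Models: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Two microbial communities may each have a dense interaction network and yet differ in only a small proportion of their interactions. We determine how many observations are needed to locate the differences. Consider two Ising models on $p$ variables whose interaction matrices have spectral width bounded away from one and differ in $s$ entries of constant order. Neither matrix is assumed to be sparse. We show that order $\sqrt{s\log p}+\log p$ observations are necessary and sufficient to control the false discovery proportion while finding all but a small fixed fraction of the differential edges. Thus $n$ observations can locate about $n^2/\log p$ changes. The procedure runs in polynomial time and does not need to know $s$. It rests on a structural theorem: a sparse change in the interactions causes an approximately sparse change in the inverse covariance matrix, however dense the networks are.

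## 1 Introduction

Microbial taxa that share a habitat can interact weakly with many other taxa, and a disease may alter only some of these interactions. For presence/absence data, the interactions can be described by the Ising model

$$\mathrm{pr}_\Theta(x)\propto\exp\Big(\sum_{r<t}\theta_{rt}x_rx_t\Big),\qquad x\in\{-1,1\}^p, \tag{1}$$

where $\Theta$ is symmetric with zero diagonal. We observe two independent samples of size $n$, from $\mathrm{pr}_{\Theta_1}$ and $\mathrm{pr}_{\Theta_2}$. Let $\Delta=\Theta_1-\Theta_2$, and let $s$ be the number of pairs $r<t$ with $\Delta_{rt}\ne0$. The hypotheses of interest are the global null $H_0:\Delta=0$ and the entry-wise nulls

$$H_{0,rt}:\Delta_{rt}=0,\qquad 1\le r<t\le p. \tag{2}$$

Our starting point is the 2017 manuscript *Testing Differential Microbial Networks based on the Ising Graphical Models*; see also Cai et al. (2019). It tests these hypotheses by de-biasing a separate estimate of each network, and therefore needs both networks to be sparse. We ask what (2) costs when only the difference is sparse. Under a spectral condition on the two networks, the answer is

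$$n\asymp\sqrt{s\log p}+\log p. \tag{3}$$

For example, if a constant proportion of the nodes is rewired, order $\sqrt{p\log p}$ observations locate most of the changes. Each node may meanwhile have $p-1$ unknown interactions.

Earlier direct methods for Ising models fit the density ratio of the two populations (Fazayeli and Banerjee, 2016; Liu et al., 2017; Kim et al., 2021). Their guarantees require sample sizes at least linear in $s$, together with regularity conditions on that ratio. In our setting the Kullback–Leibler divergence between the populations has order $s$, so the ratio takes exponentially large values. Gangrade et al. (2020) examined such conditions and proved lower bounds for bounded-degree networks. To our knowledge, no earlier guarantee for dense Ising models is sublinear in $s$.

For Gaussian data, the differential network solves a linear equation in the two covariance matrices (Zhao et al., 2014; Yuan et al., 2017). That equation fails for binary data, because the inverse covariance matrix does not equal minus the interaction matrix, even off the diagonal. The discrepancy has been studied for structured sparse graphs (Loh and Wainwright, 2013), by formal expansion (Sessak and Monasson, 2009), and for the Sherrington–Kirkpatrick model (El Alaoui and Gaitonde, 2024).

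We control this discrepancy for every interaction matrix satisfying the spectral condition. Its rows are approximately sparse, its off-diagonal entries can be estimated from $O(\log p)$ observations, and it responds in an approximately sparse way to a sparse change of $\Theta$. These three facts give the upper bound in (3).

### 1.1 Organization of the paper

Section 2 treats the global hypothesis and states the structural theorem. Section 3 gives the multiple testing procedure, its guarantee and the matching lower bound. All proofs are in the Appendix.

## 2 Global Testing and the Structure of Differential Networks

We first fix notation. For vectors, $|\cdot|_q$ is the $\ell_q$ norm, and for matrices it is the entry-wise $\ell_q$ norm. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_q}$. For a vector or matrix $v$, approximate sparsity is measured by

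$$\Xi_\lambda(v)=\Big\{\sum_i\min(v_i^2,\lambda^2)\Big\}^{1/2},$$

which satisfies the triangle inequality.

Model (1) has mean zero. Write $\Sigma_k$ for the covariance matrix of population $k$, $\hat\Sigma_k$ for the sample second moment matrix, and $\Omega_k=\Sigma_k^{-1}$. We use two assumptions.

**(A1).** For a fixed $\eta\in(0,1/2)$, the extreme eigenvalues satisfy $\phi_{\max}(\Theta_k)-\phi_{\min}(\Theta_k)\le1-2\eta$ for $k=1,2$.

**(A2).** For some $\delta\in(0,1]$, every nonzero entry of $\Delta$ has absolute value at least $\delta$.

Assumption (A1) is the spectral condition of Bauerschmidt and Bodineau (2019) and Eldan et al. (2022). It permits hubs, arbitrary signs, and rows with $\ell_1$ norm of order $\sqrt p$. At spectral width one, the covariance of the Curie–Weiss model is already unbounded.

Throughout, $c$ and $C$ are positive constants that depend only on $\eta$ and may change between lines.

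### 2.1 Global testing

The cost of detecting a difference does not grow with $s$.

**Proposition 2.1.** *Reject $H_0$ when $|\hat\Sigma_1-\hat\Sigma_2|_\infty>2\{\log(p^2/\alpha)/n\}^{1/2}$. This test has level $\alpha$. Under (A1) and (A2), its power against $\Delta\ne0$ is at least $1-\alpha$ if $n\ge C\delta^{-2}\log(p^2/\alpha)$.*

This is the localization argument of Daskalakis et al. (2019), included for comparison with (3). It does not identify differential edges, since the covariance of a pair can change when its interaction does not, and conversely.

### 2.2 The differential precision matrix

Define $\Phi_k=\Theta_k+\Omega_k$ and $\Gamma=\Omega_2-\Omega_1$. Then

$$\Delta=\Gamma+\Phi_1-\Phi_2,\qquad \Sigma_1\Gamma\Sigma_2=\Sigma_1-\Sigma_2. \tag{4}$$

**Theorem 2.2.** *Under (A1), there is $\gamma>0$, depending only on $\eta$, such that for all $0<\lambda\le1$ and $k=1,2$,*

$$\max_r\Xi_\lambda(\Phi_ke_r)\le C\lambda^\gamma, \tag{5}$$

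$$\|\Gamma\|_F\le C\sqrt s,\qquad \Xi_\lambda(\Gamma)\le C\lambda^\gamma\sqrt s. \tag{6}$$

**Remark 1.** Neither $\Theta_k$ nor $\Omega_k$ satisfies (5) in general. A row with $p-1$ entries of order $p^{-1/2}$ is a counterexample. The theorem says that their dense parts cancel. The bounds in (6) do not involve $p$, although a single changed interaction can alter every entry of the precision matrix.

## 3 Multiple Testing with False Discovery Rate Control

### 3.1 The testing procedure

We estimate the three terms on the right of the first identity in (4). By the second identity, $\Gamma$ minimizes

$$\mathcal L_0(B)=\tfrac12\langle B,\Sigma_1B\Sigma_2\rangle-\langle B,\Sigma_1-\Sigma_2\rangle,\qquad B\in\mathbb R^{p\times p}.$$

This is the loss used for Gaussian data by Yuan et al. (2017).

To estimate row $r$ of $\Phi_k$, we first find a vector $\omega$ for which $|\Sigma_k\omega-e_r|_\infty$ is small, in the manner of Cai et al. (2011). We then use $\omega$ as an offset in the interaction screening loss of Vuffray et al. (2016):

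$$\mathcal L_{r,k}(v)=\mathbb E_{\Theta_k}\exp\Big\{-X_r\sum_{t\ne r}(v_t-\omega_t)X_t\Big\},\qquad v\in\mathbb R^{p-1}. \tag{7}$$

The error $a=\omega-\Omega_ke_r$ need not be small. However, $a^TX$ is almost uncorrelated with every coordinate of $X$. Lemma A.5 shows that this makes $(\Phi_{rt,k})_{t\ne r}$ an approximate stationary point of (7).

Both losses are handled by proximal gradient steps. Given a closed convex set $\mathcal B$ and estimates $\hat g_i$ of $\nabla\mathcal L(v_i)$, put $v_0=0$ and

$$v_{i+1}=\arg\min_{v\in\mathcal B}\Big\{\frac\kappa2|v-v_i|_2^2+\langle\hat g_i,v\rangle+2\lambda|v|_1\Big\}. \tag{8}$$

Choose sufficiently large constants $C_0$, $\kappa$ and $C_1$, in this order, depending only on $\eta$. For a target accuracy $\epsilon\in(0,1]$, set

$$\lambda=(\epsilon/C_1)^{C_1},\quad \mu=(\lambda/C_1)^{C_1},\quad I=\lceil C_1\log(C_1/\epsilon)\rceil,\quad \ell=C_1\log(pI).$$

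**Algorithm 1** Multiple testing with dense networks

1. Split each sample into $I+1$ batches of size $n'=\lfloor n/(I+1)\rfloor$. The first is used in Step 2. Each iteration of (8) uses a new one of the others.
2. For every $r$ and $k$, find $\omega$ with $|\omega|_2\le C_0$, $|\omega|_1\le C_0/\mu$ and $|\hat\Sigma_k\omega-e_r|_\infty\le2\mu$. Take $\omega=0$ if there is none.
3. Run $I$ iterations of (8) for $\mathcal L_{r,k}$, with $\mathcal B=\{|v|_2\le C_0\}$. Estimate each gradient coordinate by the median of $\lceil8\ell\rceil$ block means. Call the output $(\hat\Phi_{rt,k})_{t\ne r}$.
4. Run $I$ iterations of (8) for $\mathcal L_0$, with gradient estimate $\hat\Sigma_1B\hat\Sigma_2-\hat\Sigma_1+\hat\Sigma_2$. Here $\mathcal B$ consists of the matrices whose rows and columns have $\ell_1$ norm at most $C_0^2/\lambda$. Call the output $\hat\Gamma$.
5. For $r<t$, obtain $\hat\Delta_{rt}$ by soft-thresholding $\hat\Gamma_{rt}+\hat\Phi_{rt,1}-\hat\Phi_{rt,2}$ at $\epsilon/3$. Reject $H_{0,rt}$ if $|\hat\Delta_{rt}|>\delta/2$.

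Every optimization problem above is convex and of polynomial size. The value of $s$ is not used.

### 3.2 False discoveries and power

Let FDP be the number of false rejections divided by the number of rejections, with $0/0=0$. Let TPP be the proportion of differential edges that are found, with $\mathrm{TPP}=1$ when $s=0$.

**Theorem 3.1.** *Suppose that (A1) holds and*

$$n\ge C\epsilon^{-C}\big(\sqrt{s\log p}+\log p\big). \tag{9}$$

*Then, with probability at least $1-p^{-2}$,*

$$\sum_{r<t}(\hat\Delta_{rt}-\Delta_{rt})^2\le\epsilon^2s. \tag{10}$$

*If (A2) also holds and $\epsilon=\delta(\alpha/8)^{1/2}$ with $0<\alpha<1$, then $\mathrm{FDP}\le\alpha$ and $\mathrm{TPP}\ge1-\alpha$ on the same event. In particular, the false discovery rate is at most $\alpha+p^{-2}$.*

**Remark 2.** The square root arises because an entry of $\hat\Sigma_1B\hat\Sigma_2$ averages over $n^2$ pairs of observations. A related gain appears in the matrix sketching results of Dasarathy et al. (2015).

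### 3.3 Optimality

The dependence of (9) on $s$ and $p$ cannot be improved, even with unlimited computation.

**Theorem 3.2.** *There are $c,\delta_0>0$, depending only on $\eta$, with the following property. Let $2\le s\le p/2$ and $\delta\le\delta_0$. Suppose that a procedure achieves $\mathrm{FDP}\le0.1$ and $\mathrm{TPP}\ge0.9$ with probability at least $1/2$, for every pair $(\Theta_1,\Theta_2)$ that satisfies (A1) and (A2) and has at most $s$ differential edges. Then*

$$n\ge c\big(\sqrt{s\log p}+\log p\big).$$

**Remark 3.** Theorems 3.1 and 3.2 establish (3) for fixed $\eta$, $\delta\le\delta_0$ and $\alpha\le0.1$. They concern error proportions, and we do not claim that the same sample size recovers every differential edge. The power of $\epsilon$ in (9) is not optimized. The proofs use the absence of external fields in (1).

## A Technical Details and Proofs

### A.1 Auxiliary Lemmas

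Fix one matrix $\Theta$ satisfying (A1), let $X\sim\mathrm{pr}_\Theta$, and omit the population index. Add a multiple of the identity to $\Theta$ to obtain a matrix $J$ with spectrum in $[\eta,1-\eta]$. As in Bauerschmidt and Bodineau (2019), let

$$Z=JX+J^{1/2}G,$$

where $G$ is an independent standard Gaussian vector. The joint density of $(X,Z)$ is proportional to $\exp(-z^TJ^{-1}z/2+z^Tx)$. Hence, given $Z$, the $X_i$ are independent with means $\tanh Z_i$. The vector $Z$ has density proportional to $e^{-U}$, where

$$U(z)=\tfrac12z^TJ^{-1}z-\sum_i\log\cosh z_i.$$

Its Hessian is

$$H=J^{-1}-D\succeq\eta\,\mathrm{Id},\qquad D=\mathrm{diag}(\mathrm{sech}^2z_i).$$

The third and fourth derivative tensors of $U$ are diagonal, with bounded entries $U_i'''$ and $U_i''''$. We use two standard consequences of $H\succeq\eta\,\mathrm{Id}$ (Bakry et al., 2014):

$$\mathrm{Var}\,F(Z)\le\eta^{-1}\mathbb E|\nabla F|_2^2,\qquad \mathbb Ee^{b^TZ}\le e^{|b|_2^2/(2\eta)}. \tag{11}$$

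Applying the first to $F$ and $F^2$ shows that $\mathbb EF^4\le C\,\mathbb E|\nabla F|_2^4$ for centred $F$.

**Lemma A.1.** *The eigenvalues of $\Sigma$ lie in $[c,C]$, and $\mathbb Ee^{a^TX}\le e^{C|a|_2^2}$. For symmetric $B$ with zero diagonal, $\mathrm{Var}(X^TBX)\ge c\|B\|_F^2$.*

*Proof.* We have $\mathbb Ee^{a^TX}\le\mathbb Ee^{a^TJ^{-1}Z}$, so (11) gives both upper bounds. Conditioning on $Z$ gives $\Sigma\succeq\mathbb ED$. Keeping only the second-degree terms in the conditional variance gives

$$\mathrm{Var}(X^TBX)\ge4\sum_{r<t}B_{rt}^2\,\mathbb E(D_{rr}D_{tt}).$$

Since $D_{rr}\ge e^{-2|Z_r|}$ and $\mathbb E|Z_r|\le C$, Jensen's inequality gives the lower bounds. □

For a vector field $v(Z)$ and a matrix field $N(Z)$, write

$$\|v\|_q=(\mathbb E|v|_q^q)^{1/q},\qquad \|N\|_q=(\mathbb E\|N\|_{S_q}^q)^{1/q}.$$

The Jacobian of $v$ is $(\nabla v)_{ij}=\partial_jv_i$. Let $\nabla^*v=\nabla U\cdot v-\mathrm{div}\,v$ and $L=-\nabla^*\nabla$, so that $\mathbb E(F\,\nabla^*v)=\mathbb E(v\cdot\nabla F)$. Let $P_t$ be the diffusion semigroup generated by $L$.

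For a function $g$, put $f=\int_0^\infty(P_tg-\mathbb Eg)\,dt$. We call $w=\nabla f$ the *Stein field* of $g$. It satisfies $\nabla^*w=g-\mathbb Eg$, and therefore

$$\mathrm{Cov}(g,F)=\mathbb E(w\cdot\nabla F),\qquad -Lw+Hw=\nabla g. \tag{12}$$

This is the representation of Helffer and Sjöstrand (1994).

All functions below are smooth with derivatives of polynomial growth, which justifies the integrations by parts. This class is preserved by the construction of $f$ and by the resolvent used in Lemma A.3. Indeed, $H\succeq\eta\,\mathrm{Id}$ and the derivatives of $U$ of order at least two are bounded. Hence each derivative of the diffusion with respect to its starting point is $O(e^{-\eta t})$, and the first has operator norm at most $e^{-\eta t}$.

Let $w^a$ be the Stein field of $a^TJ^{-1}Z$. It is linear in $a$. The last bound, and (12) with $F=Z_i$ and $F=\tanh Z_i$, give

$$\sup_z|w^a(z)|_2\le C|a|_2,\qquad \mathbb Ew^a=(\Omega+J)\Sigma a,\qquad \mathbb E(Dw^a)=\Sigma a. \tag{13}$$

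**Lemma A.2.** *Suppose that $-LN+AN+NH=B$, where $A(z)$ is symmetric and positive semidefinite. Then $\eta\|N\|_4\le\|B\|_4$. In particular,*

$$\|\nabla w^a\|_4\le C\|w^a\|_4. \tag{14}$$

*Proof.* Take the expected inner product of the equation with $NN^TN$, which is the gradient of the convex function $\|N\|_{S_4}^4/4$. After integration by parts, the first term is nonnegative by convexity. The second is $\mathbb E\,\mathrm{tr}\{A(NN^T)^2\}\ge0$. The third is $\mathbb E\,\mathrm{tr}\{H(N^TN)^2\}\ge\eta\|N\|_4^4$. The right side is at most $\|B\|_4\|N\|_4^3$.

For (14), differentiate the second identity in (12). The matrix $M=\nabla w^a$ satisfies $-LM+HM+MH=-\mathrm{diag}(U_i'''w_i^a)$. □

A dense matrix of bounded operator norm can have large norm on $\ell_4$, but multiplication by it is bounded on $S_4$. The next proof uses the Poincaré inequality to pass between these two norms. The use of second derivatives follows Chatterjee (2009), and the interpolation near the exponent two follows Meyers (1963).

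For symmetric $B$, define the fourth cumulant operator by

$$\mathcal C(B)_{ij}=\sum_{k,l}\mathrm{cum}(X_i,X_j,X_k,X_l)B_{kl}.$$

**Lemma A.3.** *There is $q\in(2,4)$, depending only on $\eta$, such that, with $q'=q/(q-1)$,*

$$\max_r|\Phi e_r|_{q'}\le C,\qquad \|w^a\|_q\le C|\Sigma a|_q,\qquad \|\mathcal C(B)\|_{S_{q'}}\le C\|B\|_{S_{q'}}.$$

*Proof.* On vector fields define

$$\mathcal R=(-L+J^{-1})^{-1}=\int_0^\infty e^{-tJ^{-1}}P_t\,dt,\qquad Kv=\mathcal R\{Dv-\mathbb E(Dv)\}.$$

The operator $\mathcal R$ preserves centred fields, and $\|Kv\|_2\le(1-\eta)\|v\|_2$. Centring the second identity in (12) gives $w=w_0+Kw$. Thus

$$w=\sum_{j\ge0}K^jw_0,\qquad w_0=\mathbb Ew+\mathcal R(\nabla g-\mathbb E\nabla g). \tag{15}$$

Put $[v]=|\mathbb Ev|_4+\|\nabla v\|_4$. Since $\sum_i|\nabla v_i|_2^4\le\|\nabla v\|_{S_4}^4$, the fourth moment Poincaré inequality gives $\|v\|_4\le C[v]$.

If $v=\mathcal Rh$, then $N=\nabla v$ solves $-LN+J^{-1}N+NH=\nabla h$. Lemma A.2 gives $\|\nabla\mathcal Rh\|_4\le C\|\nabla h\|_4$. Moreover, $\nabla(Dv)=D\nabla v-\mathrm{diag}(U_i'''v_i)$. It follows that

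$$[Kv]\le C[v]. \tag{16}$$

*Linear functions.* If $g$ is linear, then $w_0$ is the constant vector $u=\mathbb Ew$. The map $u\mapsto K^ju$ has norm at most $(1-\eta)^j$ for the exponent $2$, and at most $C^{j+1}$ for the exponent $4$. By the Riesz–Thorin theorem, its norms are summable in $j$ for every exponent $q\in[2,q_0]$, where $q_0>2$ depends only on $\eta$. Therefore

$$\|w^a\|_q\le C|\mathbb Ew^a|_q. \tag{17}$$

Let $\Psi=(\Omega+J)^{-1}$. By (13), $\Psi\,\mathbb Ew^a=\mathbb E(Dw^a)$, and $\mathbb Ew^a$ ranges over $\mathbb R^p$. So (17) shows that $\Psi$ has norm at most $C$ on $\ell_{q_0}$.

The spectrum of $\Psi$ lies in $[c,C]$. Hence $\mathrm{Id}-\Psi/C$ has norm bounded away from one on $\ell_2$ and, by interpolation, on $\ell_q$ for $q$ close enough to two. The Neumann series then bounds $\Psi^{-1}=\Omega+J$ on $\ell_q$.

Together with (13) and (17), this proves the second assertion. The matrix $\Phi$ differs from $\Omega+J$ by a bounded multiple of the identity. Being symmetric, it is bounded on $\ell_{q'}$ as well, which proves the first assertion.

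*Quadratic functions.* Let $g=Z^TBZ/2$. By symmetry of $Z$, we have $\mathbb Ew=\mathrm{Cov}(Z,g)=0$, so $w_0=\mathcal R(BZ)$.

For a centred field $v$, the matrix $A=\mathbb E(vZ^T)$ satisfies

$$AA^T\preceq C\,\mathbb E(vv^T)\preceq C\,\mathbb E\{\nabla v(\nabla v)^T\},$$

by the Cauchy–Schwarz inequality and (11). Thus $\|A\|_F\le C\|v\|_2$ and $\|A\|_{S_4}\le C\|\nabla v\|_4$.

It follows that the linear map

$$B\mapsto\mathbb E\big[\{K^j\mathcal R(BZ)\}Z^T\big],$$

defined on all matrices, has norm at most $C(1-\eta)^j$ on $S_2$ and at most $C^{j+1}$ on $S_4$. By interpolation of Schatten classes, its norms on $S_q$ are summable for $q$ close enough to two.

By (12), $\mathrm{Cov}(ZZ^T,g)=\mathbb E(wZ^T+Zw^T)$. This matrix therefore has $S_q$ norm at most $C\|B\|_{S_q}$. Since $Z$ and $JX$ have the same fourth cumulants,

$$J\,\mathcal C(JBJ)\,J=2\,\mathrm{Cov}(ZZ^T,g)-2\,\mathrm{Cov}(Z)\,B\,\mathrm{Cov}(Z).$$

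So $\mathcal C$ is bounded in $S_q$ norm on symmetric matrices. It is self-adjoint, and duality gives the third assertion. □

From now on $q$ is fixed as in Lemma A.3. The next bound plays the role that the tree diagram bound of Aizenman (1982) plays for ferromagnets.

**Lemma A.4.** *For all $a_1,\dots,a_4\in\mathbb R^p$,*

$$|\mathrm{cum}(a_1^TX,\dots,a_4^TX)|\le C\prod_{j=1}^4\|w^{a_j}\|_4.$$

*Proof.* The map $a\mapsto\|w^a\|_4$ is a norm, so by polarization we may take all four vectors equal to $a$. Put $b=J^{-1}a$, $T=b^TZ$, $w=w^a$ and $M=\nabla w$. The matrix $M$ is symmetric. The variables $T$ and $a^TX$ have the same fourth cumulant, which we denote by $k_4$.

Define the centred variables

$$\tau=b^Tw-\mathbb ET^2,\qquad R=\nabla^*(Mw),\qquad S=\tau+R,$$

and let $\psi_i=U_i'''w_i^2$. By (12), $R=w^T(b-Hw)-\mathrm{tr}M^2$. Differentiation gives

$$\nabla S=2M(-Lw)-\nabla\,\mathrm{tr}M^2-\psi.$$

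Applying $\nabla^*$ to row $i$ of $M^2$ gives $\{M(-Lw)\}_i-\partial_i\mathrm{tr}M^2/2$. Hence, for every vector field $v$,

$$\mathbb E(v\cdot\nabla S)=2\,\mathbb E\langle M^2,\nabla v\rangle-\mathbb E(\psi\cdot v). \tag{18}$$

Take $v$ to be the Stein field of $S$. By (12),

$$\mathbb ES^2=\mathbb E(v\cdot\nabla S)=\|\nabla v\|_2^2+\mathbb E(v^THv).$$

Combining this with (18) and the Cauchy–Schwarz inequality gives

$$\mathbb ES^2\le C(\|M\|_4^4+\|w\|_4^4).$$

In view of (14), it remains to prove the identity

$$k_4=3\,\mathbb ES^2-V,\qquad V=\mathbb E\Big(6\,\mathrm{tr}M^4+\sum_iU_i''''w_i^4\Big). \tag{19}$$

Let $h=\mathbb E(T\,b^TMw)$. Integration by parts gives

$$k_4=3\,\mathbb E(T^2\tau),\qquad \mathbb E(T^2\tau)=\mathbb E\tau^2+h,\qquad \mathbb E(T^2R)=2h.$$

It also gives $\mathbb E(T^2S)=\mathbb E(\tau S)+\mathbb E(Tw\cdot\nabla S)$. Comparing the two expressions for $\mathbb E(T^2S)$ yields $3h=\mathbb E(\tau R)+\mathbb E(Tw\cdot\nabla S)$. Thus

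$$k_4=3\,\mathbb E\tau^2+\mathbb E(\tau R)+\mathbb E(Tw\cdot\nabla S). \tag{20}$$

Use (18) with $v=Tw$, and note that $\mathbb E(w^TM^2b)=\mathbb E(Mw\cdot\nabla\tau)=\mathbb E(\tau R)$. This gives

$$\mathbb E(Tw\cdot\nabla S)=2\,\mathbb E(\tau R)+\mathbb E\{T(2\,\mathrm{tr}M^3-\psi\cdot w)\}.$$

The derivative of $M$ in the direction $w$ is $\nabla(Mw)-M^2$. By (12) and then (18), the last expectation therefore equals

$$6\,\mathbb E\langle M^2,\nabla(Mw)\rangle-3\,\mathbb E(\psi\cdot Mw)-V=3\,\mathbb E(Mw\cdot\nabla S)-V=3\,\mathbb E(RS)-V.$$

Substitution in (20) gives $k_4=3\,\mathbb E(\tau S)+3\,\mathbb E(RS)-V$, which is (19). □

We choose $C_0$ to bound $\|\Omega_k\|$, $\|\Phi_k\|$ and $\|\Gamma\|$, as Lemma A.1 allows.

**Lemma A.5.** *Suppose that $|\omega|_2\le C_0$ and $|\Sigma\omega-e_r|_\infty\le3\mu$. Let $\mathcal L$ be the loss (7) and let $v^*=(\Phi_{rt})_{t\ne r}$. Then*

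$$|\nabla\mathcal L(v^*)|_\infty\le C\mu^{(q-2)/4}.$$

*On $\{|v|_2\le C_0\}$, the eigenvalues of $\nabla^2\mathcal L$ lie in $[c,C]$.*

*Proof.* Put $a=\omega-\Omega e_r$, $\theta=\Theta e_r$ and $w=w^a$. Then $|a|_2\le2C_0$ and $|\Sigma a|_\infty\le3\mu$. By (13) and Lemma A.3,

$$\|w\|_4^4\le C\|w\|_q^q\le C|\Sigma a|_q^q\le C\mu^{q-2}. \tag{21}$$

Fix $t\ne r$ and put $F=(1+X_r)X_t$. For $0\le x\le1$, define

$$m(x)=\mathbb E\{Fe^{(xa-\theta)^TX}\}\big/\mathbb Ee^{(xa-\theta)^TX}.$$

Invariance under $X\mapsto-X$ and the conditional law of $X_r$ give

$$\mathbb E(Fe^{-\theta^TX})=\mathbb E(X_rX_te^{-X_r\theta^TX})=0.$$

So $m(0)=0$. Since $v_j^*-\omega_j=\theta_j-a_j$ for $j\ne r$, the same invariance gives

$$\partial_t\mathcal L(v^*)=-e^{-a_r}\,\mathbb E\{Fe^{(a-\theta)^TX}\}.$$

By Lemma A.1, this has absolute value at most $C|m(1)|$.

Let $b=J^{-1}(xa-\theta)$, $\varrho=e^{b^TZ}/\mathbb Ee^{b^TZ}$ and $\bar F=\mathbb E(F\mid Z)=(1+\tanh Z_r)\tanh Z_t$. Integrating out $G$ shows that $m(x)=\mathbb E(\bar F\varrho)$. By (12), and because $\mathbb E\{(\bar F-m)\varrho\}=0$,

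$$m'(x)=\mathbb E\{(\bar F-m)\varrho\,a^TJ^{-1}Z\}=\mathbb E(\varrho\,w\cdot\nabla\bar F)+\mathbb E\{\varrho(\bar F-m)\,b^T(w-\mathbb Ew)\}.$$

We have $\mathbb E\varrho^2\le C$ and $|w\cdot\nabla\bar F|\le|w_r|+2|w_t|$. Also $\mathrm{Var}(b^Tw)\le C\|\nabla w\|_4^2$ by (11). So (14) gives $|m'(x)|\le C\|w\|_4$, and (21) proves the gradient bound.

For the Hessian, let $\xi$ be the exponent in (7), and let $y$ be a unit vector with $y_r=0$. Lemma A.1 and the Cauchy–Schwarz inequality bound both $\mathbb E\{(y^TX)^2e^{\xi}\}$ and $\mathbb E\{(y^TX)^2e^{-\xi}\}$ by $C$. Their product is at least $(y^T\Sigma y)^2\ge c$. The first of them is the Hessian form at $y$. □

The last lemma is a standard estimate for inexact proximal gradient descent.

**Lemma A.6.** *Let $v^\circ$ retain the entries of $v^*$ that exceed $\lambda$ in absolute value, and suppose that $0,v^\circ\in\mathcal B$. Suppose that $\nabla^2\mathcal L$ has eigenvalues in $[\kappa^{-1},\kappa]$ on the convex hull of $\mathcal B\cup\{v^*\}$, and that $|\nabla\mathcal L(v^*)|_\infty\le\lambda$. If $|\hat g_j-\nabla\mathcal L(v_j)|_\infty\le\lambda$ for all $j<i$, then*

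$$|v_i-v^*|_2\le(1-\kappa^{-2})^i|v^*|_2+6\kappa^2\,\Xi_\lambda(v^*).$$

*Proof.* Put $d_j=v_j-v^\circ$. Write $\hat g_j=\bar H(v_j-v^*)+\xi$, where $\bar H$ is an average of Hessians and $|\xi|_\infty\le2\lambda$. The optimality condition for (8) gives

$$\kappa|d_{j+1}|_2^2\le\langle\kappa d_j-\hat g_j,d_{j+1}\rangle+2\lambda(|v^\circ|_1-|v_{j+1}|_1).$$

If $v^\circ$ has $k$ nonzero entries, then $|d_{j+1}|_1+|v^\circ|_1-|v_{j+1}|_1\le2\sqrt k\,|d_{j+1}|_2$. Both $\lambda\sqrt k$ and $|v^\circ-v^*|_2$ are at most $\Xi_\lambda(v^*)$. Hence

$$|d_{j+1}|_2\le(1-\kappa^{-2})|d_j|_2+5\,\Xi_\lambda(v^*).$$

Iterate this inequality and add $|v^\circ-v^*|_2$. □

### A.2 Global Testing and the Structural Theorem

The spectral width is a convex function of the matrix. So (A1) holds along the path $\Theta_2+x\Delta$, $0\le x\le1$, and the preceding lemmas apply uniformly on it. Derivatives along the path satisfy

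$$\dot\Sigma=\tfrac12\mathrm{Cov}(XX^T,X^T\Delta X)=\Sigma\Delta\Sigma+\tfrac12\mathcal C(\Delta),$$

$$\dot\Phi=\Delta-\Omega\dot\Sigma\Omega=-\tfrac12\Omega\,\mathcal C(\Delta)\,\Omega. \tag{22}$$

*Proof of Proposition 2.1.* By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ every entry of $\hat\Sigma_1-\hat\Sigma_2$ is within the stated threshold of its mean. This gives the level. By Lemma A.1 and (A2),

$$\langle\Delta,\Sigma_1-\Sigma_2\rangle=\tfrac12\int_0^1\mathrm{Var}_x(X^T\Delta X)\,dx\ge c\|\Delta\|_F^2\ge c\delta|\Delta|_1.$$

Thus $|\Sigma_1-\Sigma_2|_\infty\ge c\delta$ when $\Delta\ne0$, which gives the power. □

*Proof of Theorem 2.2.* Since $\min(x^2,\lambda^2)\le\lambda^{2-q'}|x|^{q'}$, Lemma A.3 gives

$$\Xi_\lambda(\Phi_ke_r)^2\le C\lambda^{2-q'}. \tag{23}$$

This proves (5).

Let $\Lambda=\Phi_1-\Phi_2$. Each $\Theta_k$ has trace zero, so (A1) implies $\|\Delta\|\le2$. Hence $\|\Delta\|_{S_1}\le|\Delta|_1\le4s$. By (22) and Lemmas A.1 and A.3,

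$$\|\Lambda\|\le C,\qquad \|\Lambda\|_{S_{q'}}^{q'}\le Cs,\qquad \|\Lambda\|_F^2\le Cs. \tag{24}$$

As $\Gamma=\Delta-\Lambda$, this proves the Frobenius bound in (6). Since $\Xi_\lambda(\Delta)^2\le2s\lambda^2$, it remains to prove that $\Xi_\lambda(\Lambda)^2\le C\lambda^cs$.

*Step 1: a bound for matrices with small rows.* For a matrix $A$ with $p$ rows, write $A_{i\cdot}$ for row $i$. Suppose that $\|A\|\le C$, and let $\xi$ be a standard Gaussian vector. Let $W(z)$ be the matrix with $w^{Ay}=Wy$ for all $y$. By (13), its rows are bounded uniformly in $z$. Gaussian moment identities and Lemma A.3 give

$$\mathbb E_\xi\|w^{A\xi}\|_4^4=3\,\mathbb E\sum_i|W_{i\cdot}|_2^4\le C\,\mathbb E\sum_i|W_{i\cdot}|_2^q\le C\,\mathbb E_\xi\|w^{A\xi}\|_q^q\le C\sum_i|(\Sigma A)_{i\cdot}|_2^q. \tag{25}$$

The last expression is also at most $C\|A\|_F^2$.

By the spectral decomposition, write $\Delta=A_3A_4^T$, where both factors have bounded operator norm and squared Frobenius norm $\|\Delta\|_{S_1}\le4s$. Let $A_1,A_2$ have the same size and bounded operator norms. For independent standard Gaussian vectors $\xi,\zeta$, equation (22) gives

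$$\langle\dot\Phi,A_1A_2^T\rangle=-\tfrac12\mathbb E_{\xi,\zeta}\,\mathrm{cum}\big(X^T\Omega A_1\xi,\;X^T\Omega A_2\xi,\;X^TA_3\zeta,\;X^TA_4\zeta\big).$$

Here the cumulant is taken with $\xi$ and $\zeta$ fixed. Apply Lemma A.4, Hölder's inequality and (25), and integrate along the path. We obtain

$$|\langle\Lambda,A_1A_2^T\rangle|\le C\Big\{\sum_i|(A_1)_{i\cdot}|_2^q\Big\}^{1/4}\|A_2\|_F^{1/2}\sqrt s. \tag{26}$$

*Step 2: the small rows of $\Lambda$.* Fix $\rho,\tau\in(0,1]$. Let $F$ be obtained from $\Lambda$ by setting to zero every row whose Euclidean norm exceeds $\rho$. Then $F$ also satisfies (24).

Let the columns of $V$ be the right singular vectors of $F$ with singular values above $\tau$. Then

$$\|V\|_F^2\le Cs\tau^{-2},\qquad \|F\|_F^2\le\|FV\|_F^2+Cs\tau^{2-q'}.$$

The rows of $FV$ have norm at most $\rho$, so $\sum_i|(FV)_{i\cdot}|_2^q\le C\rho^{q-2}s$. By (26),

$$\|FV\|_F^2=\langle\Lambda,(FV)V^T\rangle\le Cs\,\rho^{(q-2)/4}\tau^{-1/2}.$$

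Taking $\tau=\rho^{(q-2)/4}$ gives $\|F\|_F^2\le C\rho^cs$.

*Step 3: the remaining rows.* By (24), at most $Cs\rho^{-2}$ rows of $\Lambda$ have norm above $\rho$. Applying (23) to each of them gives

$$\Xi_\lambda(\Lambda)^2\le Cs\big(\rho^c+\rho^{-2}\lambda^{2-q'}\big).$$

The choice $\rho=\lambda^{(2-q')/4}$ completes the proof. □

### A.3 Multiple Testing

*Proof of Theorem 3.1.* Choose $\kappa$ so that the Hessian bounds in Lemma A.6 hold for $\mathcal L_0$ and for the losses (7). This is possible by Lemmas A.1 and A.5.

The quantities $\lambda^{-1}$, $\mu^{-1}$ and $I$ are at most $C\epsilon^{-C}$. Hence (9), with a large enough constant, ensures that

$$n'\ge C\big(\mu^{-4}\ell+\lambda^{-1}\sqrt{s\ell}\big). \tag{27}$$

Below we use $O(p^2I)$ deviation bounds, each failing with probability $O(e^{-\ell})$. For large $C_1$, their total failure probability is at most $p^{-2}$.

*The offsets.* Hoeffding's inequality and (27) give $|\hat\Sigma_k-\Sigma_k|_\infty\le\mu^2/C_0$. The minimizer of $\omega^T\Sigma_k\omega/2-\omega_r+\mu|\omega|_1$ satisfies

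$$|\Sigma_k\omega-e_r|_\infty\le\mu,\qquad \omega^T\Sigma_k\omega+\mu|\omega|_1=\omega_r.$$

It follows that $|\omega|_2\le C_0$ and $|\omega|_1\le C_0/\mu$. Thus Step 2 of the algorithm is feasible, and every feasible point satisfies the hypotheses of Lemma A.5.

*Estimation of $\Phi_k$.* For large $C_1$, the gradient bound in Lemma A.5 is at most $\lambda$. Conditionally on the earlier batches, each gradient coordinate at the current iterate is the mean of a variable with second moment at most $C$. The median of means estimates it within $C(\ell/n')^{1/2}\le\lambda$, except with probability $e^{-\ell}$. Lemma A.6 and (5) give

$$\max_{r\ne t}|\hat\Phi_{rt,k}-\Phi_{rt,k}|\le C(1-\kappa^{-2})^I+C\lambda^\gamma\le\epsilon/6. \tag{28}$$

*Estimation of $\Gamma$.* Fix $r,t$ and a matrix $B$ independent of the current batches. Put $\xi=(\hat\Sigma_1-\Sigma_1)e_r$ and $\zeta=(\hat\Sigma_2-\Sigma_2)e_t$. Then

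$$(\hat\Sigma_1B\hat\Sigma_2)_{rt}=(\Sigma_1e_r+\xi)^TB(\Sigma_2e_t+\zeta).$$

Since $|X_r\,y^TX|=|y^TX|$, Lemma A.1 shows that $\xi$ and $\zeta$ are centred sub-Gaussian vectors with variance proxy $\sigma^2=C/n'$. They are independent. Replace each in turn by a Gaussian vector in the moment generating function. If $b_j$ are the singular values of $B$, this gives

$$\mathbb Ee^{x\xi^TB\zeta}\le\prod_j(1-x^2\sigma^4b_j^2)^{-1/2},\qquad |x|\sigma^2\|B\|<1.$$

Thus, except with probability $2e^{-\ell}$,

$$|\xi^TB\zeta|\le C\big(\|B\|_F\sqrt\ell+\|B\|\ell\big)/n'.$$

The remaining error terms are linear in $\xi$ or $\zeta$. Since $\ell\le n'$, the error in the $(r,t)$ entry of the gradient is at most

$$C\Big\{(1+\|B\|)\sqrt{\ell/n'}+\|B\|_F\sqrt\ell/n'\Big\}, \tag{29}$$

except with probability $O(e^{-\ell})$.

Every $B\in\mathcal B$ has $\|B\|\le C_0^2/\lambda$. The rows and columns of $\Gamma$ have Euclidean norm at most $C_0$, so its truncation $\Gamma^\circ$ belongs to $\mathcal B$. As long as the earlier gradient errors are at most $\lambda$, Lemma A.6 and (6) show that the current iterate has Frobenius norm at most $C\sqrt s$. By (27) and (29), the next error is then at most $\lambda$ as well. Induction gives

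$$\|\hat\Gamma-\Gamma\|_F\le C\{(1-\kappa^{-2})^I+\lambda^\gamma\}\sqrt s\le\epsilon\sqrt s/3. \tag{30}$$

*Conclusion.* By (4), (28) and the definition of soft-thresholding,

$$|\hat\Delta_{rt}-\Delta_{rt}|\le|\hat\Gamma_{rt}-\Gamma_{rt}|+\tfrac23\epsilon\,\mathbf 1(\Delta_{rt}\ne0).$$

Together with (30), this proves (10).

Under (A2), each wrong decision contributes at least $\delta^2/4$ to the left side of (10). So there are at most $4\epsilon^2s/\delta^2=\alpha s/2$ wrong decisions. If $s=0$, nothing is rejected. Otherwise there are at least $s/2$ rejections, and the bounds on FDP and TPP follow. □

*Proof of Theorem 3.2.* We hide half of the differential edges by cancelling their direct effect with an indirect effect through a dense common network. Let $m=\lfloor s/2\rfloor$, so that $4m\le p$. By reducing $c$, we may assume that $p$ exceeds any given absolute constant.

*The construction.* Fix $2m$ nodes, with spins $u,u'\in\{-1,1\}^m$. Among the other $p'=p-2m$ nodes, choose a uniformly random ordered list of $2m$ distinct nodes, with spins $x,x'\in\{-1,1\}^m$. We call $(x_j,x_j')$ the hidden pairs.

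Let $\beta>0$ be small, and put $\beta_1=\beta$, $\beta_2=0$ and $t_k=\tanh\beta_k$. Under the reference law $Q_k$, the pairs $(u_j,u_j')$ are independent with interaction $\beta_k$, and all other spins are independent and uniform. This law does not depend on the location of the hidden pairs.

For an $m\times m$ matrix $W$, put $A=xu^T+x'u'^T$ and

$$\mathcal H_k=\frac\beta{\sqrt m}\langle W,A\rangle-\beta^2t_k\,x^Tx'-\beta^2m,\qquad \mathcal Z_k(W)=\mathbb E_{Q_k}e^{\mathcal H_k}.$$

Population $k$ has density $e^{\mathcal H_k}/\mathcal Z_k$ with respect to $Q_k$. Both populations have the form (1). Their difference has $m$ edges of weight $\beta$ and $m$ edges, the hidden pairs, of weight $-\beta^2\tanh\beta$.

*The prior on $W$.* We use a second moment argument of the kind familiar for the Sherrington–Kirkpatrick model (Aizenman et al., 1987). First let $W$ have independent standard Gaussian entries. For configurations indexed by $a$, assigned to populations $k_a$, Gaussian integration gives

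$$\mathbb E_W\exp\Big(\sum_a\mathcal H_{k_a}^{(a)}\Big)=\exp\Big(\beta^2\sum_{a\le b}G_{ab}\Big), \tag{31}$$

where

$$G_{aa}=\frac{\langle x^{(a)},x'^{(a)}\rangle\{\langle u^{(a)},u'^{(a)}\rangle-mt_{k_a}\}}m,\qquad G_{ab}=\frac{\langle A^{(a)},A^{(b)}\rangle}m\quad(a<b).$$

Suppose the configurations are independent draws from the reference laws. Then each $G_{ab}$ is a sum of at most four terms $\xi\xi'/m$. Here $\xi$ and $\xi'$ are independent, and each is a sum of $m$ independent centred variables bounded by two. Hence $G_{ab}$ has mean zero and a sub-exponential norm bounded by an absolute constant.

For $\beta$ below an absolute constant, (31) and the inequalities of Jensen and Hölder now give

$$\mathbb E_W\mathcal Z_k\le C,\qquad \mathbb E_W(\mathcal Z_1\mathcal Z_2)\ge1,\qquad \mathbb E_W(\mathcal Z_1\mathcal Z_2)^2\le C,$$

with $C$ absolute. Also $\mathbb E\|W\|\le2\sqrt m$. Apply the Paley–Zygmund inequality to $\mathcal Z_1\mathcal Z_2$, and Markov's inequality to $\mathcal Z_1$, $\mathcal Z_2$ and $\|W\|$. For an absolute constant $C_2$, the event

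$$\mathcal G=\{\|W\|\le C_2\sqrt m,\ \mathcal Z_1\ge1/C_2,\ \mathcal Z_2\ge1/C_2\}$$

then has probability at least $1/C_2$. Our prior is the Gaussian law conditioned on $\mathcal G$.

On this event, $\|\Theta_k\|\le(C_2+2)\beta$. We fix $\beta$, depending only on $\eta$, so that (A1) holds. Assumption (A2) holds with $\delta_0=\beta^2\tanh\beta$.

*The information in the data.* Fix the hidden pairs. Let $\bar P$ be the law of all $2n$ observations, averaged over the prior on $W$, and let $Q=Q_1^{\otimes n}\otimes Q_2^{\otimes n}$. By (31),

$$\frac{d\bar P}{dQ}\le C_2^{2n+1}\exp\Big(\beta^2\sum_{a\le b\le2n}G_{ab}\Big). \tag{32}$$

Given $W\in\mathcal G$, the observations are independent. Lemma A.1 gives $\|\mathbb E(A^{(a)}\mid W)\|\le C$, so this $m\times m$ matrix has Frobenius norm at most $C\sqrt m$. Thus $\mathbb E_{\bar P}G_{ab}\le C$ for $a<b$.

The marginal density of observation $a$ with respect to $Q_{k_a}$ is at most $C_2^2e^{\beta^2G_{aa}}$. Thus $\mathbb E_{\bar P}|G_{aa}|\le C$.

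Taking logarithms in (32) now gives $\mathrm{KL}(\bar P\,\|\,Q)\le Cn^2$. Moreover, $|\mathcal H_k|\le Cm$ on $\mathcal G$. Therefore

$$\mathrm{KL}(\bar P\,\|\,Q)\le C\min(n^2,nm). \tag{33}$$

*The information required.* Let $\mathcal S$ be the event that the procedure rejects at most $3m$ pairs, of which at least $j=\lceil0.8m\rceil$ are hidden pairs. The assumed bounds on FDP and TPP imply that $\mathcal S$ has probability at least $1/2$ under the prior.

If the data are drawn from $Q$ instead, the rejection set is independent of the hidden pairs. Any specified $j$ pairs are all hidden with probability at most

$$\frac{(2m)^j}{p'(p'-1)\cdots(p'-2j+1)}\le(2m)^j\Big(\frac e{p'}\Big)^{2j}\le\Big(\frac{2e^2}p\Big)^j.$$

A set of at most $3m$ pairs has at most $8^m$ subsets. So, for large $p$, the event $\mathcal S$ then has probability at most $p^{-m/2}$.

Apply the data processing inequality to the indicator of $\mathcal S$, under these two joint laws of the hidden pairs and the data. Since (33) holds for every choice of hidden pairs,

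$$\frac m4\log p-\log2\le C\min(n^2,nm).$$

Hence $n\ge c\sqrt{s\log p}$ and $n\ge c\log p$. □
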